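# Multivariate regression chain graph models with unconstrained coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all multivariate regression chain graphs whose discrete models can be written, for some link function, as a sequence of generalized linear models in which every value of the coefficients is admissible. The criterion is graphical, does not depend on the numbers of levels and can be checked in polynomial time. It is equivalent to an extension property for marginal tables under marginal independence constraints. For a wide class of graphs the link can be taken real-analytic, although in general it cannot have a continuous inverse. Finally, we show that one scale factor shared by the covariate classes removes the obstructions for all graphs at once.

## 1. Introduction

A graphical Markov model for categorical variables is most useful when its independencies can be expressed by regression equations. For a directed acyclic graph this takes one logistic regression for each node, and every value of the coefficients defines a distribution.

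The multivariate regression chain graphs of Cox and Wermuth [3] replace single responses by groups of joint responses. Dashed lines within a group represent associations given the past, and arrows represent dependencies on explanatory variables. Drton [4] proved that the discrete models are smooth. Marchetti and Lupparelli [10] wrote them as sequences of generalized linear models with the multivariate logistic link of [8], and noted that the parameters are not variation independent. Some values of the coefficients therefore correspond to no distribution, and admissibility has to be checked numerically [11]. This complicates fitting, prediction and the choice of priors.

It is natural to ask whether the fault lies with the link or with the graph. The closest results concern particular families of parameters. Bergsma and Rudas [2] showed that a hierarchical and complete marginal log-linear parametrization is variation independent exactly when its margins are ordered decomposable, and this was applied to covariance graphs in [9]. Evans and Richardson [7] proved that their parametrization of mixed graph models is variation independent exactly when no head has more than two nodes; see also [6]. Such results do not exclude a better link outside the family considered.

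In this paper we answer the question for all graphs and all links. Theorem 1 shows that a link with unconstrained coefficients exists if and only if certain sequences of connected sets, called relays, are shielded by edges of the graph. The proof requires a version of Vorob'ev's extension theorem [12] in which the joint table must also satisfy the independencies of the graph. One consequence is that no link at all works for the five-node graph in Figure 1(b) of [10]. On the other hand, missing dashed lines can make a link possible for margins that are not decomposable. Theorem 2 gives analytic links under a further condition, and Theorem 3 gives a substitute for a link that serves every graph.

## 2. Regression chain graphs and their relays

All variables have finitely many levels, at least two each, numbered from 1. A chain graph model restricts separately the conditional distribution of each chain component given its past. We therefore fix one component $T$, whose nodes are the *responses*, and its past $B$, whose nodes are the *covariates*.

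Adjacency and connectedness of responses refer to the dashed graph $G_T$, and connected sets are non-empty. A *neighbour* of $A\subseteq T$ is a response outside $A$ that is adjacent to a node of $A$. Two sets *touch* if they intersect or are joined by an edge, and are *separated* otherwise. We write $\operatorname{pa}(A)$ for the set of covariates with an arrow into $A$, and put

$$N_b=\{v\in T: b\notin \operatorname{pa}(v)\},\qquad b\in B .$$

For $S\subseteq T$, let $\mathcal M(S)$ be the set of strictly positive probability tables for $X_S$ under which separated subsets of $S$ are independent. The margin of a table $p$ on $A$ is denoted by $p_A$. A *kernel* is a family $(p^x)$ of positive tables for $X_T$, one for each configuration, or *class*, $x$ of the covariates. The Markov property of [10, Definition 1] then reads as follows.

**Definition 1.** A kernel is *Markov* if every $p^x$ belongs to $\mathcal M(T)$ and, for every connected $A$, the margin $p^x_A$ depends on $x$ only through $x_{\operatorname{pa}(A)}$.

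The margin on $N_b$ of a table in $\mathcal M(T)$ is the product of its margins on the connected components of $N_b$. So the second requirement says that, for each $b$, the margin on $N_b$ does not depend on $x_b$.

**Definition 2.** A *relay* of length $m\ge2$ from $u$ to $w$ consists of connected sets $L_0=\{u\},L_1,\dots,L_{m-1},L_m=\{w\}$ and covariates $b_1,\dots,b_m$ such that, for $i=1,\dots,m$:

- (R1) $L_{i-1}$ and $L_i$ touch, and $b_i$ is a parent of neither;
- (R2) $b_i$ is a parent of $L_{i-2}$ if $i>1$, and of $L_{i+1}$ if $i<m$.

The relay is *shielded* if:

- (S1) $b_1$ is a parent of $w$;
- (S2) $u$ and $w$ are adjacent;
- (S3) every other node of $L_1\cup\dots\cup L_{m-1}$ is adjacent to $u$ or to $w$.

The sets of a relay may overlap. The reverse of a relay is a relay, and (S1) implies $u\neq w$.

**Example 1.** The graph in Figure 1(b) of [10] has the dashed path $1-2-3$ and the arrows $4\to1$ and $5\to3$. The sets $\{1\},\{2\},\{3\}$, with $b_1=5$ and $b_2=4$, form a relay that violates (S2). Adding the dashed line $1-3$ shields it. If we then attach to node 2 a new response $s$ without parents, the relay $\{1\},\{2,s\},\{3\}$ violates (S3).

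**Remark 1.** Each inner set $L_i$ can be enlarged to the connected component of $N_{b_i}\cap N_{b_{i+1}}$ that contains it. We call the result the *normal form*. Enlargement preserves (R1), (R2) and any violation of (S1)–(S3).

Relays in normal form correspond to walks in a directed graph whose vertices are the triples $(b,L,b')$, with $L$ a component of $N_b\cap N_{b'}$. There is an arc from $(b,L,b')$ to $(b',L',b'')$ when $L$ and $L'$ touch, $b\in\operatorname{pa}(L')$ and $b''\in\operatorname{pa}(L)$. There are at most $|B|^2|T|$ triples. A violation involves only the two end nodes, the first and last triples and at most one other triple. Hence reachability computations decide in polynomial time whether all relays are shielded.

## 3. Generalized linear models with unconstrained coefficients

### 3.1. Link functions

A generalized linear model applies one transformation to the table of each covariate class, and restricts the results linearly.

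**Definition 3.** An *unconstrained link* for $T$ is a one-to-one map $g:\mathcal M(T)\to\mathbb R^n$ such that the set of arrays $(g(p^x))_x$ arising from Markov kernels is a linear space.

Equivalently, the Markov kernels are given by equations $g(p^x)=Z_x\beta$, and every real vector $\beta$ defines one. The link and the design matrices $Z_x$ may depend on the graph, and no regularity is assumed. Constant kernels are Markov, so the range of $g$ is itself a linear space. We may thus assume that $g$ is onto $\mathbb R^n$.

**Example 2.** Take binary variables in the first graph of Example 1, with uniform univariate margins. Let the odds ratio of $X_1$ and $X_2$ be 10 when $x_4=2$, and 1 otherwise. Let the odds ratio of $X_2$ and $X_3$ depend in the same way on $x_5$. These values obey the multivariate logistic model formula of [10] and can be realized in three of the four classes. In the fourth class they give

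$$P(X_1\ne X_3)\le P(X_1\neq X_2)+P(X_2\ne X_3)=\frac{2}{1+\sqrt{10}}<\frac12 ,$$

which contradicts the independence of $X_1$ and $X_3$.

### 3.2. The characterization

Call a connected set $C$ *closed* if each of its neighbours has a parent outside $\operatorname{pa}(C)$. The main result, proved in the Appendix like all those below, shows when the conflict of Example 2 can be avoided.

**Theorem 1.** *For any chain component $T$ and any numbers of levels, the following statements are equivalent.*

(a) *There is an unconstrained link for $T$.*

(b) *For all $S\subseteq T$ and $B'\subseteq B$, any tables $q^b\in\mathcal M(S\cap N_b)$, $b\in B'$, that agree pairwise on their common margins are margins of a table in $\mathcal M(S)$.*

(c) *Every relay is shielded.*

*When they hold, the link can be taken of the form $g=(g_C)$, with $C$ ranging over the closed sets and $g_C$ a function of the margin on $C$. A kernel is then Markov if and only if each $g_C(p^x)$ depends only on $x_{\operatorname{pa}(C)}$.*

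Thus a chain graph model is a sequence of generalized linear models with unconstrained coefficients exactly when (c) holds in every component. Statement (b) says that the regressions omitting different covariates can be specified separately, provided they agree where they overlap. The proof constructs their joint extension in closed form.

For the next result, the *graph of missing arrows* is the bipartite graph that joins each covariate $b$ to the responses in $N_b$.

**Corollary 1.** (i) *If $G_T$ is complete, an unconstrained link exists if and only if the graph of missing arrows has no chordless cycle of length six or more.*

(ii) *If $G_T$ is a tree, an unconstrained link exists if and only if there is no dashed path with at least three nodes in which each end node is the only child, on that path, of some covariate.*

**Example 3.** In seemingly unrelated regressions each response has a covariate of its own. With two responses there is no relay. With three or more, $G_T$ either is complete or contains an induced path on three nodes. Corollary 1(i) in the first case, and (S2) in the second, show that no unconstrained link exists.

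**Example 4.** Let responses $4,5,6$ form a dashed triangle, and add the lines $1-4-2$, $2-5-3$ and $3-6-1$. Take three covariates whose sets $N_b$ are $\{1,4,2\}$, $\{2,5,3\}$ and $\{3,6,1\}$. These margins form a cycle and are not decomposable. Their pairwise intersections $\{1\},\{2\},\{3\}$ do not touch, so the only relays are $\{4\},\{2\},\{5\}$ and its images under symmetry. They are shielded, and an unconstrained link exists. By Corollary 1(i), it ceases to exist if the dashed graph is completed.

### 3.3. Smooth links

Call two separated connected sets *twins* if they have the same parents and no single node of either set has all these parents. There are no twins if the sets $\operatorname{pa}(v)$ are nested. There are also none if $G_T$ has no two separated edges, which covers complete components, all components with at most four responses and Example 4.

**Theorem 2.** *Suppose that $T$ has no twins or that $G_T$ is a tree. If every relay is shielded, then the link of Theorem 1 can be taken to be a real-analytic diffeomorphism from $\mathcal M(T)$ onto $\mathbb R^n$.*

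The extra hypothesis cannot simply be dropped.

**Example 5.** Take six responses with values $\pm1$, and two covariates with $N_a=\{1,2,3\}$ and $N_b=\{4,5,6\}$. Include all dashed lines except $3-6$ and those between $\{1,4\}$ and $\{2,5\}$. Since $N_a\cap N_b=\varnothing$, there is no relay.

Let $(X_1,X_4)$ and $(X_2,X_5)$ be independent pairs, with all four means equal to $1/4$ and $E(X_1X_4)=E(X_2X_5)=t$. Let $X_3=X_1X_2$ and $X_6=X_4X_5$, each with its sign reversed independently with probability $\delta=10^{-4}$. Both $t=1/16$ and $t=-1/16$ make $X_3$ and $X_6$ independent. This gives two tables in $\mathcal M(T)$ with the same margins on $N_a$ and $N_b$. Every table in $\mathcal M(T)$ with these margins satisfies

$$E(X_1X_4)\,E(X_2X_5)\ \ge\ E(X_3X_6)-4\delta=\frac{(1-2\delta)^2}{256}-4\delta>0 .$$

So the set of such tables is disconnected, because $E(X_1X_4)$ takes both signs on it and never vanishes. By (2) in the Appendix, an unconstrained link maps this set onto an affine space. Hence unconstrained links exist, but none has a continuous inverse.

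We leave open which of the components not covered by Theorem 2 have a smooth unconstrained link.

## 4. A joint parametrization of the covariate classes

The obstructions above arise because a link acts on one covariate class at a time. They disappear if the classes may share a single number.

For a positive kernel and $\varnothing\ne A\subseteq T$, let $\kappa_A^x$ be the array of joint cumulants, under $p^x$, of the indicators of $X_v=j_v$, $v\in A$, with all $j_v\ge2$. Let $p_t$ be the kernel obtained when each response, independently, is kept with probability $t$ and is otherwise redrawn from its own margin in the same class. Let $W(p)$ be the sum of the reciprocals of all entries of a kernel, and put

$$\rho^2=\int_0^1 2t\,W(p_t)\,dt,\qquad \theta^x_A=\rho^{|A|}\kappa^x_A\quad(|A|\ge2),$$

with $\rho>0$. For a single response, let $\theta^x_v$ be its vector of baseline logits. With two binary responses and no covariates, direct integration shows that $\theta_{12}$ is the log odds ratio.

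**Theorem 3.** *The map $\theta$, which does not depend on the graph, is a real-analytic diffeomorphism from the set of positive kernels onto Euclidean space. For every choice of dashed lines and arrows, a kernel is Markov if and only if $\theta^x_A=0$ for disconnected $A$ and $\theta^x_A$ depends only on $x_{\operatorname{pa}(A)}$ for connected $A$.*

The model formulae of [10] are therefore retained, now with unconstrained coefficients. Theorem 1 shows that some coupling of the classes, such as that through $\rho$, is unavoidable.

## Appendix: Proofs

We write $N_i$ for $N_{b_i}$ and $\triangle$ for the symmetric difference.

**Lemma 1.** *Let connected sets $L_0,\dots,L_m$ and covariates $b_1,\dots,b_m$ satisfy (R1) and (R2) and be in normal form, the end sets not necessarily being singletons. Then $L_i$ contains a neighbour $w_i$ of $L_{i-1}$ for $2\le i\le m$, and a neighbour $u_i$ of $L_{i+1}$ for $0\le i\le m-2$. For any such choices and $1\le h<i\le m$, the sets $\{u_{h-1}\},L_h,\dots,L_{i-1},\{w_i\}$ form a relay with covariates $b_h,\dots,b_i$.*

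**Proof.** The set $L_{i-1}\cup L_i$ is connected, and $L_i\not\subseteq L_{i-1}$ because $b_{i-1}$ is a parent of $L_i$ only. So $w_i$ exists. It lies in $N_i$, and if it lay in $N_{i-1}$ it would belong to the component $L_{i-1}$. Hence $b_{i-1}\in\operatorname{pa}(w_i)$. Symmetrically, $u_{h-1}$ exists and $b_{h+1}\in\operatorname{pa}(u_{h-1})$. These are the only instances of (R2) affected by the truncation, and (R1) is clear. ∎

In particular, if all relays satisfy (S1), then $w_i\in N_i\setminus N_h$ for $h<i$. The covariates are then distinct, so any sequence satisfying (R1) and (R2) has

$$m\le |B|. \tag{1}$$

Given a positive product table $p^0$, a *term on $A$* is a function $\prod_{v\in A}\varphi_v(X_v)$ whose factors have mean zero under $p^0$.

**Lemma 2.** *Suppose that an unconstrained link exists, and let $b_1,\dots,b_m$ be covariates. For each $i$, let $f_i$, with $|f_i|\le1$, be a sum of terms on connected sets that have a node in common, are contained in $N_i$ and are contained in no $N_j$ with $j\ne i$. Then there is a probability table, possibly with zeros, under which separated sets are independent and whose margin on each $N_i$ is that of $p^0(1+f_i)$.*

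**Proof.** Let $p,p'\in\mathcal M(T)$. The kernel equal to $p$ when $x_b=1$ and to $p'$ otherwise is Markov exactly when $p_{N_b}=p'_{N_b}$. The pairs $(g(p),g(p'))$ with this property thus form a linear space containing the diagonal. Hence there is a subspace $K_b\subseteq\mathbb R^n$ such that

$$p_{N_b}=p'_{N_b}\iff g(p)-g(p')\in K_b. \tag{2}$$

For $0<c<1$ put $p^i=p^0(1+cf_i)$. Marginalizing to a set removes all terms on sets not contained in it. So $p^i$ and $p^0$ agree on $N_j$ for $j\neq i$. If $D$ and $D'$ are separated, the terms that survive in $D\cup D'$ lie all in $D$ or all in $D'$, since their sets are connected and share a node. Thus $p^i\in\mathcal M(T)$. By (2), the table

$$g^{-1}\Big(g(p^0)+\sum_i\{g(p^i)-g(p^0)\}\Big)$$

agrees with $p^i$ on $N_i$ for every $i$. Now let $c\to1$ along a convergent subsequence. ∎

We mostly use Lemma 2 through a parity argument, of the kind familiar from cyclic counterexamples in the marginal problem [12]. Let $\chi_v=1$ if $X_v=1$ and $\chi_v=-1$ otherwise, put $\chi_A=\prod_{v\in A}\chi_v$, and choose $p^0$ so that each $\chi_v$ has mean zero. An unconstrained link then implies the following property.

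(P) *If $A_1,\dots,A_m$ are connected sets of at least two nodes, with $A_i\subseteq N_j$ exactly when $i=j$, then $D=A_1\triangle\cdots\triangle A_m$ is non-empty and induces a subgraph without isolated nodes.*

Indeed, $f_i=\pm\chi_{A_i}$ forces $\chi_{A_i}=\pm1$ almost surely, and $\prod_i\chi_{A_i}=\chi_D$. If $D$ is empty, signs with product $-1$ give a contradiction. If $s$ is isolated in $D$, take all signs positive. Then $\chi_s$ equals $\chi_{D\setminus\{s\}}$ and is independent of it, so it is constant. This is impossible, since it has mean zero.

**Proof of Theorem 1, (a) implies (c).** We use induction on the length of the relay.

*Length two.* Let the relay be $\{u\},L,\{w\}$. Here (S1) is part of (R2), and (P) applied to $L\cup\{u\}$ and $L\cup\{w\}$ gives (S2).

Suppose that $s\in L$ is adjacent to neither $u$ nor $w$. Let $P,Q\subseteq L$ be the sets of inner nodes of paths from $u$ to $s$ and from $w$ to $s$. Both are non-empty. If they intersect, then (P) applied to $P\cup Q\cup\{u,s\}$ and $P\cup Q\cup\{w\}$ gives a contradiction.

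If they are disjoint, change $p^0$ so that the event $F=\{X_s=1\}$ has probability $1/5$. Let $\sigma=1$ on $F$ and $\sigma=-1/4$ on $F^c$, so that $\sigma$ has mean zero. Put

$$f_1=\chi_u\chi_P\big(\sigma\chi_Q+\tfrac34 1_{F^c}\big),\qquad f_2=\chi_w\chi_Q\big(\sigma\chi_P+\tfrac34 1_{F^c}\big).$$

Since $1_{F^c}$ is affine in $\sigma$, the function $f_1$ is a sum of terms on $P\cup\{u\}$, $P\cup\{u,s\}$ and $P\cup Q\cup\{u,s\}$, and similarly for $f_2$. So Lemma 2 applies. In the resulting table, $\chi_u=\chi_P\chi_Q=\chi_w$ on $F$. Given $F^c$, the signs $\chi_P$ and $\chi_Q$ are independent and uniform, and each of the events $\chi_u\neq\chi_P$ and $\chi_w\ne\chi_Q$ has probability $1/8$. Thus $\chi_u=\chi_w$ has probability at most $3/4$ given $F^c$. This contradicts the independence of the separated sets $\{s\}$ and $\{u,w\}$, and proves (S3).

*Length $m\ge3$.* Take the relay in normal form and choose $u_i,w_i$ as in Lemma 1, so that $u_0=u$ and $w_m=w$. Condition (S1) for the shorter relays and their reverses gives

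$$w_i\notin N_h\quad\text{and}\quad u_{h-1}\notin N_i\qquad\text{for }1\le h<i\le m,\ (h,i)\ne(1,m). \tag{3}$$

Put $A_i=L_{i-1}\triangle L_i\subseteq N_i$. This set contains $w_i$ if $i>1$ and $u_{i-1}$ if $i<m$. The sets $A_1=L_1\cup\{u\}$ and $A_m=L_{m-1}\cup\{w\}$ are connected.

For $1<i<m$, let $J$ be any component of $L_{i-1}\cap L_i$. It has neighbours $y\in L_{i-1}\setminus L_i$ and $z\in L_i\setminus L_{i-1}$. As in Lemma 1, $y\notin N_{i+1}$ and $z\notin N_{i-1}$, so $\{y\},J,\{z\}$ is a relay with covariates $b_{i-1},b_{i+1}$. Hence every such $y$ is adjacent to every such $z$, and each node of $J$ is adjacent to $y$ or $z$. Any path through $J$ can therefore be rerouted within $A_i$. It follows that $A_i$ is connected, and so is $A_i\cup\{s\}$ for each $s\in L_{i-1}\cap L_i$.

Suppose that (S1) fails, so that $w\in N_1$. The shorter relay from $u_1$ to $w$ shows that these two nodes are adjacent. The connected sets

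$$\{u_1,w\},\quad L_2\cup\{u_1\},\quad A_3,\ \dots,\ A_m$$

have empty symmetric difference. By (3), the $i$th of them lies in $N_j$ only for $j=i$; for the last set and $j=1$ we use $w_{m-1}\in A_m$. This contradicts (P). So (S1) holds, and likewise for the reversed relay.

Now (3) holds also for $(h,i)=(1,m)$, and (P) applies to $A_1,\dots,A_m$. Their symmetric difference is $\{u,w\}$, which gives (S2).

Finally let $s\in L_j$, with $0<j<m$ and $s\neq u,w$. If $s\in L_{i-1}\cap L_i$ for some $i$, replace $A_i$ by $A_i\cup\{s\}$. Then (P) shows that $s$ is not isolated in $\{u,w,s\}$. Otherwise, the relay $\{u_{j-1}\},L_j,\{w_{j+1}\}$ shows that $s$ is adjacent to one of its ends, and by symmetry we may take this to be $u_{j-1}$. If $j=1$, this node is $u$. If $j>1$, then $s$ is a neighbour of $L_{j-1}$, and Lemma 1 gives a shorter relay from $u$ to $s$. In both cases $s$ is adjacent to $u$, which proves (S3). ∎

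For the next implication, fix $B'\subseteq B$. Let $\mathcal A(S)$ be the family of maximal sets among the connected components of the sets $S\cap N_b$, $b\in B'$. Attach to each member $M$ one covariate $b(M)$ from which it arises. If a connected set $L\subseteq S$ touches $M$, then

$$L\not\subseteq M\ \Longrightarrow\ b(M)\in\operatorname{pa}(L). \tag{4}$$

A non-empty subfamily $\mathcal A$ is *linked* if it cannot be split into two non-empty families with disjoint unions. A node is *private* in $\mathcal A$ if it belongs to exactly one member.

**Lemma 3.** *Suppose that all relays are shielded and that $\mathcal A\subseteq\mathcal A(S)$ is linked. Then its private nodes form a connected set $\Pi$, and every other node of $\bigcup\mathcal A$ is adjacent to $\Pi$.*

**Proof.** We use induction on $|\mathcal A|$, the case of one member being trivial.

A *separator* is a connected set $L$ contained in at least two members. Divide the members containing $L$ into *groups*, by the equivalence relation generated by containing a common neighbour of $L$. An *exit* of $L$ into $M$ is a neighbour $y$ of $L$ such that $M$ is the only member containing $L\cup\{y\}$.

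*If $L$ has at least two groups, it has an exit into some member of each.* If the group has one member, that member is connected and larger than $L$, so it contains a neighbour $y$ of $L$. Otherwise the group is a smaller linked family in which no node of $L$ is private. By induction, $L$ has a neighbour $y$ that is private in the group. In both cases $y$ lies in no member of another group, so it is an exit.

The *pieces* of a member $M$ are its private nodes, regarded as singletons, and the sets that are maximal among the separators contained in $M$. They cover $M$. If a piece $L$ of $M$ is a separator, then by maximality $\{M\}$ is a group of $L$. So $L$ has an exit into another member.

A *route* is a sequence $L_0,M_1,L_1,\dots,M_m,L_m$ of connected sets and members in which $L_{i-1}$ and $L_i$ touch, $M_i$ is the only member containing both, and $M_i\ne M_{i+1}$. Then $L_{i+1}\not\subseteq M_i$ and $L_{i-2}\not\subseteq M_i$. By (4), the covariates $b(M_i)$ satisfy (R1) and (R2). In particular, a route with $m\ge2$ and singleton ends is a relay.

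Start from a piece $L$ of $M$. As long as the current piece is a separator, take an exit into another member and move to a piece of that member containing the exit. This produces a route, and by (1) it stops at a private node $o(M,L)$. If $L$ is itself a private node, then $o(M,L)$ is that node. We fix one such route for each pair $(M,L)$ and join these routes in two ways.

(i) Let $L$ and $L'$ be distinct touching pieces of $M$. No other member contains both, so their routes join through $M$ into a route from $o(M,L)$ to $o(M,L')$. These nodes are adjacent, by (S2) or, if the route has length one, directly. Since $M$ is connected, all the nodes $o(M,L)$ lie in one connected component $\Pi(M)$ of $\Pi$. It contains the private nodes of $M$.

(ii) Let a separator $L$ have exits $y$ and $y'$ into distinct members $M$ and $M'$. Take pieces $K\ni y$ of $M$ and $K'\ni y'$ of $M'$. Their routes join through $K,M,L,M',K'$ into a relay. By (S2), $\Pi(M)=\Pi(M')$, and by (S3) every node of $L$ is adjacent to $\Pi$.

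Downward induction on $|L|$ now shows that all members containing a separator $L$ have the same $\Pi(M)$. Within a group this follows from the larger separators $L\cup\{y\}$, and between groups it follows from (ii). As $\mathcal A$ is linked, all the $\Pi(M)$ coincide, and $\Pi$ is connected.

A node that is not private lies in a maximal separator. The groups of this separator are single members, so there are at least two of them. By (ii), the node is adjacent to $\Pi$. ∎

**Proof of Theorem 1, (c) implies (b).** Nodes outside all the sets $N_b$, $b\in B'$, can be added at the end as independent variables, so assume that there are none. Each subset $A$ of some $S\cap N_b$ has a well-defined prescribed margin $q_A$.

By induction on $R\subseteq S$ we construct a table $p^{(R)}\in\mathcal M(R)$ that has margin $q_M$ on each $M\in\mathcal A(R)$ and is a product of positive functions of the $X_M$. At most one positive table has these margins and this product form, because two such tables satisfy $\sum(p-p')(\log p-\log p')=0$.

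Let $R\ne\varnothing$. Split $\mathcal A(R)$ into linked families with disjoint unions $R_1,\dots,R_k$. By Lemma 3 there is a private node $v$, say in $M$. Put

$$p^{(R)}=p^{(R\setminus v)}\,q_M/q_{M\setminus v}.$$

The margin of $p^{(R\setminus v)}$ on $M\setminus v$ is $q_{M\setminus v}$, since both factorize over the components of $M\setminus v$ and agree on each. So $p^{(R)}$ has the required margins and product form. By uniqueness it does not depend on the choice of $v$. Its margin on $R\setminus v$ therefore belongs to $\mathcal M(R\setminus v)$ for every private $v$.

Let $D,D'\subseteq R$ be separated. If some private node is outside $D\cup D'$, their independence follows from the last statement. Otherwise each set $(D\cup D')\cap R_j$ is connected by Lemma 3, and so lies in $D$ or in $D'$. The vectors $X_{R_j}$ are independent by the product form, so $X_D$ and $X_{D'}$ are independent. Thus $p^{(R)}\in\mathcal M(R)$.

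Finally, $p^{(S)}$ has margin $q^b$ on $S\cap N_b$, since both tables factorize over the components of this set and agree on each. ∎

The remaining proofs use the moment coordinates of [4, 5]. Let $\mu_D(j)=p_D(j)$ for cells $j$ with all levels at least 2, let $\mu_\varnothing=1$, and let $e_l$ be the unit mass at level $l$. Inclusion–exclusion gives

$$p=\sum_{D\subseteq S}\sum_j\mu_D(j)\bigotimes_{v\in D}(e_{j_v}-e_1)\otimes\bigotimes_{v\in S\setminus D}e_1 . \tag{5}$$

Since moments determine margins, a positive table belongs to $\mathcal M(S)$ exactly when each $\mu_D$ is the product of the moments of the components of $D$. The moments of the connected sets are therefore coordinates on $\mathcal M(S)$. They range over the open set on which (5) is positive.

**Proof of Theorem 1, (b) implies (a).** It follows from the definition that $T$ is closed and that, for closed $C$, the components of $C\cap N_b$ are closed. They are proper subsets of $C$ when $b\in\operatorname{pa}(C)$. Conversely, a proper closed subset of $C$ has a neighbour in $C$, and so lies in $N_b$ for some $b\in\operatorname{pa}(C)$.

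Fix a closed set $C$. Suppose that tables in $\mathcal M(C')$ are given for all proper closed subsets $C'$, consistently under marginalization. Taking products over components gives tables on the sets $C\cap N_b$, $b\in\operatorname{pa}(C)$. These agree pairwise, because the components of their intersections are closed. By (b), the set of tables in $\mathcal M(C)$ with the given margins is non-empty. We call it a *fibre*.

Call a connected set $A\subseteq C$ *full* if $\operatorname{pa}(A)=\operatorname{pa}(C)$. A fibre is obtained by fixing the moments of the connected sets that are not full. It is thus a non-empty open subset of $\mathbb R^{n_C}$, where $n_C\ge1$ is the number of moments of full sets. Choose $g_C:\mathcal M(C)\to\mathbb R^{n_C}$ bijective on each fibre.

By induction on $|C|$, the map $(g_{C'})_{C'\subseteq C}$ is a bijection from $\mathcal M(C)$ onto $\prod_{C'}\mathbb R^{n_{C'}}$. Indeed, arbitrary values determine consistent tables on the proper closed subsets, hence a fibre, and the value of $g_C$ selects one table in it. In particular, $g=(g_C)$ is a bijection from $\mathcal M(T)$ onto a Euclidean space.

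The components of $N_b$ are closed, so the margin on $N_b$ determines, and is determined by, the $g_C$ with $C\subseteq N_b$. A kernel is therefore Markov exactly when $g_C(p^x)$ does not depend on $x_b$ for any $b\notin\operatorname{pa}(C)$. These conditions are linear, and they give the last assertion of the theorem. ∎

**Proof of Corollary 1.** (i) In a complete component (S1) implies (S2) and (S3). A chordless cycle $v_0,b_1,v_1,\dots,b_m,v_m=v_0$ with $m\ge3$ is a relay violating (S1).

Conversely, take a shortest relay violating (S1), in normal form. Then $m\ge3$, $w\in N_1$ and (3) holds. The graph of missing arrows contains the walk $u_1,b_2,w_2,\dots,b_{m-1},w_{m-1},b_m$. By (3), the only vertex of this walk joined to $b_1$ is $u_1$, the only one joined to $w$ is $b_m$, and $u_1$ is not joined to $b_m$. Take a shortest path from $u_1$ to $b_m$ on these vertices and close it through $w$ and $b_1$. The result is a chordless cycle of length at least six.

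(ii) In a tree, every relay of length two violates (S2). By Lemma 1 every relay yields one of length two. A relay of length two exists exactly when there is a path of the stated kind. ∎

The next lemma is a form of the mixed parametrization of an exponential family [1].

**Lemma 4.** *Split the coordinates of $\mathcal M(S)$ as $(y,z)$, where no two of the sets indexing $z$ are separated. Let $Y$ be the set of attained values of $y$, and let $H=\sum p\log p$. Then $(y,\partial H/\partial z)$ is an analytic diffeomorphism from $\mathcal M(S)$ onto $Y\times\mathbb R^{\dim z}$.*

**Proof.** Each set $D$ has at most one component among those indexing $z$. So, for fixed $y$, the table (5) is an injective affine function of $z$, and the admissible $z$ form a bounded open polytope. On it $H$ has a positive definite Hessian. For any $\gamma$, the strictly convex function $H-\gamma^{\top}z$ has a unique minimum on the closure. This minimum is interior, because at a boundary point the derivative towards an interior point is $-\infty$. The map is therefore bijective, and its Jacobian is non-singular. ∎

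**Proof of Theorem 2.** Fix a closed set $C$, with full sets defined as above. For $S\subseteq C$, let $y_S$ collect the moments of the connected subsets of $S$ that are not full, and let $Y_S$ be its range. We show by induction on $|S|$ that $y_S$ can be completed to an analytic diffeomorphism from $\mathcal M(S)$ onto the product of $Y_S$ and a Euclidean space. There are two constructions.

First, if no two full subsets of $S$ are separated, Lemma 4 applies directly. This covers $|S|=1$.

Second, suppose that $S$ splits into non-empty sets $U$ and $V$ such that all edges between them are full and share one node. Every connected set meeting both $U$ and $V$ is then full and contains that node. Apply Lemma 4 with $z$ the moments of these sets. Any tables in $\mathcal M(U)$ and $\mathcal M(V)$ have their product in $\mathcal M(S)$, so the lemma identifies $\mathcal M(S)$ with $\mathcal M(U)\times\mathcal M(V)\times\mathbb R^{\dim z}$. Since $y_S=(y_U,y_V)$, the induction hypothesis completes the step.

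Let $|S|\ge2$. If $S$ contains a full singleton, the second construction applies with $V$ that singleton. If it contains none and there are no twins, the first applies.

If $G_T$ is a tree, the second construction applies when $S$ is disconnected or contains a full edge. Otherwise each edge of $S$ lies in a member of $\mathcal A(S)$, formed with $B'=\operatorname{pa}(C)$, so this family is linked and covers $S$. If two distinct members intersected, their intersection and a neighbour of it in each would form a relay of length two, by (4). Such a relay cannot be shielded in a tree. Hence $S$ is the only member, it has no full subset, and the first construction applies.

For $S=C$, take the completing coordinates as $g_C$. The bijection $g$ is then analytic. Its Jacobian in the moment coordinates is block triangular, with non-singular diagonal blocks. ∎

**Proof of Theorem 3.** Moments and cumulants determine each other through $\mu_A=\sum_\pi\prod_{D\in\pi}\kappa_D$, where $\pi$ ranges over the partitions of $A$. Suppose that $A$ has components $A_1,\dots,A_k$, with $k\geq2$, and that the cumulants of its proper disconnected subsets vanish. Then $\mu_A=\kappa_A+\prod_l\mu_{A_l}$. By induction, a positive table is in $\mathcal M(T)$ exactly when the cumulants of all disconnected sets vanish.

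In that case $p_A$ determines, and is determined by, the cumulants of the connected subsets of $A$. So the stated rule holds for $\kappa$. It holds for $\theta$ because $\rho$ is positive and common to all classes.

For bijectivity we adapt the usual radial map of a star-shaped set onto Euclidean space. Fix the logits, which may take any real values. Let $Q(\kappa)$ be the real array with these univariate margins and higher cumulants $\kappa$, and let $D_t$ multiply each $\kappa_A$ by $t^{|A|}$. Redrawing responses multiplies the central moments of $A$, and hence its cumulants, by $t^{|A|}$. Thus $p_t=Q(D_t\kappa)$ when $p=Q(\kappa)$.

For any array $\theta$ of higher-order parameters, the set of $\tau\ge0$ with $Q(D_\tau\theta)>0$ is therefore an interval $[0,\tau^*)$. The preimages of $\theta$ are the points $\kappa=D_\tau\theta$ with $h(\tau)=1$, where

$$h(\tau)=\tau^2\rho^2(D_\tau\theta)=\int_0^\tau 2t\,W\{Q(D_t\theta)\}\,dt .$$

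We have $h(0)=0$ and $h'(\tau)>0$ for $\tau>0$. If $\tau^*=\infty$, then $h$ is unbounded because $W\ge1$. If $\tau^*$ is finite, some entry of $Q(D_t\theta)$ is a polynomial in $t$ vanishing at $\tau^*$, so the integral diverges there. In both cases $h(\tau)=1$ has exactly one solution. By the implicit function theorem, it is analytic in $\theta$ and the logits. ∎
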